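# ONE TRANSFER OF MASS: A SHORT PROOF THAT FORWARD KL IS THE ONLY SIGN-ALIGNED f-DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On-policy distillation trains a student by descending a divergence from a teacher, and the logit gradient of that divergence decides which tokens are promoted. Anonymous (2026) showed that, up to scale, forward KL is the only f-divergence whose logit gradient always has the sign of the student-teacher probability gap. Their argument passes through a functional equation, whose solution set is asserted, and then a differential equation. We give a short, complete proof. Every f-divergence gradient is a weighted sum of probability gaps, and moving mass between two tokens makes the gradient at a third token proportional to the difference of two weights. Sign alignment therefore makes the weights equal, and equal weights give forward KL. The proof uses one derivative and no convexity. It covers every vocabulary of at least three tokens. For two tokens the statement is false.

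## 1 INTRODUCTION

On-policy distillation (OPD) fits a student language model to a teacher on text that the student has generated (Agarwal et al., 2024). The usual objectives are forward KL (FKL) and reverse KL (RKL), both of which are f-divergences. Their logit gradients are well known (e.g., Tajwar et al., 2024), as is the gradient of a general f-divergence (Go et al., 2023). The main theorem of Anonymous (2026, Theorem 1) singles out FKL by a sign condition: gradient descent should lower the logit of an over-allocated token, raise that of an under-allocated token, and leave a matched token alone.

The only earlier proof we know is the original one (Anonymous, 2026, Appendix B.4), which treats twice differentiable, strictly convex generators $f$ in four steps. The first examines a matched token, obtains an expectation identity for $g(u)=f(u)-uf'(u)$, and states that only affine functions satisfy it. The calculation given there checks that affine functions do satisfy it, but does not exclude other solutions. The other three steps solve a differential equation for $f$, constrain its constants using $f(1)=0$ and $f''>0$, and substitute the solution into the divergence. This invites a question: *can the matched token identify the gradient directly, so that there is no need to solve for the generator?*

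It can. We keep from Anonymous (2026) the chain-rule computation and the idea of inspecting a matched token. Working on two coordinates while a third absorbs the remaining mass is a classical device from characterizations of the logarithmic score (Aczél & Pfanzagl, 1966; Fischer, 1972). KL has also been characterized among f-divergences by being a Bregman divergence (Amari, 2009; Jiao et al., 2014), by moment matching (Bec et al., 2026), and by numeraire invariance (Vecer, 2026). The last two works likewise test their hypotheses on finite configurations, and Bec et al. use the same function $f-uf'$. Our proof relies on none of these results. The contributions are:

- We write the logit gradient in terms of a single weight function (Lemma 1). One test pair then proves uniqueness (Theorem 1), supplying the missing implication in the original first step and making the other three steps unnecessary.
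- We deduce that every other differentiable f-divergence pushes some logit strictly the wrong way on an open set of distributions (Corollary 1).
- We show that the condition $V\ge3$ on the vocabulary size, left implicit in the original statement, is necessary (Proposition 1).

## 2 PRELIMINARIES

### 2.1 Teacher, Student, and Softmax

Fix one context and a vocabulary $\{1,\dots,V\}$. The teacher $\boldsymbol p$ and the student $\boldsymbol q$ are probability vectors with positive entries. The student is parameterized by logits $\boldsymbol z\in\mathbb R^V$:

$$q_j=\frac{e^{z_j}}{\sum_i e^{z_i}},\qquad \frac{\partial q_j}{\partial z_k}=q_j(\delta_{jk}-q_k). \tag{1}$$

Every positive probability vector arises in this way, by taking $z_j=\log q_j$.

### 2.2 The f-Divergence Family

For a differentiable $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, write

$$D_f(\boldsymbol p\,\|\,\boldsymbol q)=\sum_j q_jf(u_j),\qquad u_j=\frac{p_j}{q_j},\qquad G_k=\frac{\partial D_f}{\partial z_k}. \tag{2}$$

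Generators are normally required to be convex, but we do not need this. The forward KL $D_{\mathrm{KL}}(\boldsymbol p\,\|\,\boldsymbol q)$ has generator $u\log u$, and the reverse KL has generator $-\log u$.

Let $g(u)=f(u)-uf'(u)$, and define the **weight**

$$w(u)=\frac{g(u)-g(1)}{1-u}\qquad(u\neq1). \tag{3}$$

**Lemma 1 (Logit Gradient as a Weighted Sum of Gaps).** *For every token $k$,*

$$G_k=\sum_{j:\,p_j\ne q_j} w(u_j)\,(q_j-p_j)\,(\delta_{jk}-q_k). \tag{4}$$

*In particular, if $w$ is a constant $c$, then $G=c(\boldsymbol q-\boldsymbol p)$.*

*Proof.* The derivative of $q_jf(p_j/q_j)$ in $q_j$ is $g(u_j)$, so Eq. (1) gives $G_k=\sum_j g(u_j)\,q_j(\delta_{jk}-q_k)$. Since $\sum_jq_j(\delta_{jk}-q_k)=0$, we may replace $g(u_j)$ by $g(u_j)-g(1)$. The matched tokens then drop out, and $q_j(1-u_j)=q_j-p_j$ gives Eq. (4). The last claim holds because the gaps $q_j-p_j$ sum to zero. □

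## 3 METHODOLOGY

### 3.1 Sign Alignment

We use the definition of Anonymous (2026), with their convention $\operatorname{sign}(0)=0$.

**Definition 1 (Strict Local Sign Monotonicity, SLSM).** The divergence $D_f$ satisfies SLSM if

$$\operatorname{sign}(G_k)=\operatorname{sign}(q_k-p_k)\qquad\text{for all }\boldsymbol p,\ \boldsymbol q\text{ and }k. \tag{5}$$

### 3.2 Forward KL: Uniqueness from One Transfer of Mass

**Theorem 1 (Unique Sign Alignment of Forward KL).** *Fix $V\ge3$, and let $f:(0,\infty)\to\mathbb R$ be differentiable with $f(1)=0$. Then $D_f$ satisfies SLSM if and only if there is a constant $c>0$ such that $D_f(\boldsymbol p\,\|\,\boldsymbol q)=c\,D_{\mathrm{KL}}(\boldsymbol p\,\|\,\boldsymbol q)$ for all $\boldsymbol p,\boldsymbol q$.*

*Proof.* FKL has $g(u)=-u$ and $w\equiv1$. Its gradient is therefore $\boldsymbol q-\boldsymbol p$, and its positive multiples satisfy SLSM.

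Conversely, assume SLSM and take any $0<a<1<b$. Set

$$q_1=\frac{\varepsilon}{1-a},\qquad q_2=\frac{\varepsilon}{b-1},$$

with $\varepsilon>0$ so small that $q_1+q_2<1$, and share the remaining mass equally among tokens $3,\dots,V$. Obtain $\boldsymbol p$ from $\boldsymbol q$ by moving mass $\varepsilon$ from token 1 to token 2. Then $p_1=aq_1$, $p_2=bq_2$, and all other tokens are matched. At token 3, SLSM and Eq. (4) give

$$0=G_3=\varepsilon\,q_3\,\bigl(w(b)-w(a)\bigr). \tag{6}$$

Thus every value of $w$ to the left of 1 equals every value to the right, so $w$ is a constant $c$. By Lemma 1, $G=c(\boldsymbol q-\boldsymbol p)$ for all pairs, and SLSM forces $c>0$. For each fixed $\boldsymbol p$, the function $D_f-cD_{\mathrm{KL}}$ of $\boldsymbol z\in\mathbb R^V$ now has zero gradient and vanishes where $\boldsymbol q=\boldsymbol p$. Hence it vanishes everywhere. □

The theorem includes every generator treated in the original proof. Appendix A records that allowing nondifferentiable convex generators, or teachers with zero entries, changes nothing.

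### 3.3 Other Divergences: Strict Sign Reversal

Although the proof inspects an exactly matched token, the failure it detects is not confined to exact matches.

**Corollary 1 (Sign Reversal on an Open Set).** *Let $V\ge3$ and $f(1)=0$, with $f$ continuously differentiable, as every differentiable convex function is. If $D_f$ is not a constant multiple of FKL, then $G_3\,(q_3-p_3)<0$ on a nonempty open set of pairs $(\boldsymbol p,\boldsymbol q)$.*

*Proof.* A constant weight gives a multiple of FKL, as above, so $w(a)\ne w(b)$ for some $a<1<b$. The corresponding test pair has $G_3\neq0$. Add $t$ to $p_3$ and subtract it from $p_1$, where $t$ is small and has the sign of $G_3$. Since $g$ is continuous, $G_3$ is continuous in $(\boldsymbol p,\boldsymbol q)$ and keeps its sign, while $q_3-p_3=-t$. The resulting strict inequality persists on a neighborhood. □

For example, RKL has the nonconstant weight $w(u)=\log u/(u-1)$. The weight is linear in $f$, so mixing in FKL only rescales it and adds a constant. This recovers the observation of Anonymous (2026) that no mixture of FKL with a positive share of RKL is sign-aligned.

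### 3.4 Two Tokens: Failure of Uniqueness

Binary alphabets are exceptional in several characterizations of KL (Jiao et al., 2014), and they are exceptional here too.

**Proposition 1 (Necessity of a Third Token).** *For $V=2$, RKL satisfies SLSM and is not a multiple of FKL.*

*Proof.* If $\boldsymbol p=\boldsymbol q$, then $G=0$. Otherwise both tokens are unmatched, and Eq. (4) becomes

$$G_k=(q_k-p_k)\bigl(q_2w(u_1)+q_1w(u_2)\bigr),\qquad k=1,2.$$

The weight $\log u/(u-1)$ is positive, so SLSM holds. For $\boldsymbol p=(\tfrac12,\tfrac12)$ and $q_1\to0$, RKL tends to $\log2$ while FKL tends to infinity, so the two are not proportional. □

## 4 CONCLUSION

An f-divergence weights each probability gap by a function of the likelihood ratio. When two tokens carry opposite gaps, Softmax passes any difference between their weights to every other logit. Sign alignment forbids such a difference, and this leaves only the positive multiples of forward KL. The argument needs a first derivative to define the gradient and a third token at which to read it.

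## REFERENCES

János Aczél and Johann Pfanzagl. Remarks on the measurement of subjective probability and information. *Metrika*, 11:91–105, 1966.

Rishabh Agarwal, Nino Vieillard, Yongchao Zhou, Piotr Stanczyk, Sabela Ramos Garea, Matthieu Geist, and Olivier Bachem. On-policy distillation of language models: Learning from self-generated mistakes. In *International Conference on Learning Representations*, 2024.

Shun-ichi Amari. α-divergence is unique, belonging to both f-divergence and Bregman divergence classes. *IEEE Transactions on Information Theory*, 55(11):4925–4931, 2009.

Anonymous. Beyond mode-covering and mode-seeking: A closer look at KL divergence in on-policy distillation. Submission to ICLR 2027, 2026.

Justin Bec, Thomas Le Corre, and Aurélien Garivier. On minimum divergence for distribution reconstruction. *arXiv preprint arXiv:2610.21872*, 2026.

Pál Fischer. On the inequality $\sum p_if(p_i)\ge\sum p_if(q_i)$. *Metrika*, 18:199–208, 1972.

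Dongyoung Go, Tomasz Korbak, Germán Kruszewski, Jos Rozen, Nahyeon Ryu, and Marc Dymetman. Aligning language models with preferences through f-divergence minimization. *arXiv preprint arXiv:2302.08215*, 2023.

Jiantao Jiao, Thomas Courtade, Albert No, Kartik Venkat, and Tsachy Weissman. Information measures: The curious case of the binary alphabet. *arXiv preprint arXiv:1404.6810*, 2014.

Fahim Tajwar et al. Preference fine-tuning of LLMs should leverage suboptimal, on-policy data. *arXiv preprint arXiv:2404.14367*, 2024.

Jan Vecer. Numeraire invariance of entropy-projected martingale measures. *arXiv preprint arXiv:2609.08605*, 2026.

## A APPENDIX

Nothing in this appendix is used in the proof of Theorem 1.

### A.1 Convex Generators without Assumed Differentiability

SLSM presupposes that the logit derivatives exist. For convex $f$, this already forces $f$ to be differentiable.

Given $u>0$, choose positive $\boldsymbol p,\boldsymbol q$ with $p_1/q_1=u$. Varying $z_1$ alone moves the student along the segment $(t,(1-t)r_2,\dots,(1-t)r_V)$, where $r_j=q_j/(1-q_1)$ is fixed and $dt/dz_1=t(1-t)>0$. So if $G_1$ exists, then $D_f$ is differentiable in $t$ at $t=q_1$.

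Each summand of $D_f$ is convex in $t$, because the perspective $s\mapsto sf(p_j/s)$ is convex. The jumps between the left and right derivatives of the summands are therefore nonnegative. They sum to zero, so each is zero. In particular $tf(p_1/t)$ is differentiable at $t=q_1$, and hence $f$ is differentiable at $u$.

### A.2 The Generator and Teachers with Zero Entries

The generator can be recovered afterwards. Suppose $w\equiv c$, put $d=f'(1)-c$, and let $\rho(u)=f(u)-cu\log u-d(u-1)$. Eq. (3) gives $\rho-u\rho'=0$, so $\rho(u)/u$ is constant. As $\rho(1)=0$,

$$f(u)=cu\log u+d(u-1).$$

Uniqueness was proved using positive teachers only, so it still holds if SLSM is also demanded of teachers with zero entries. With the usual conventions $f(0)=\lim_{u\downarrow0}f(u)$ and $0\log0=0$, the formula for $f$ gives $D_f=cD_{\mathrm{KL}}$ for those teachers as well. FKL remains sign-aligned there, since

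$$D_{\mathrm{KL}}(\boldsymbol p\,\|\,\boldsymbol q)=\sum_jp_j\log p_j-\sum_jp_jz_j+\log\sum_je^{z_j}$$

has gradient $\boldsymbol q-\boldsymbol p$ for every probability vector $\boldsymbol p$. A Softmax student never has zero entries.
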